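\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\poly}{\mathrm{P}}
\newcommand{\gen}{\mathrm{G}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of $O(1/T)$ Convergence for Staggered Time Averages in Stochastic Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Staggered time averages of stochastic subgradient iterates have $O(1/T)$ convergence rate on \emph{locally polyhedral} convex functions, by a theorem of Supittayapornpong and Neely. This paper gives a short, self-contained proof of that theorem, with the same assumptions and smaller constants. One convexity inequality shows that the hyperbolic cosine of the rescaled distance to the optimal set obeys a linear recursion, which is valid both near that set and far from it. No drift threshold, external concentration theorem, or tail integral is needed. The companion theorem for general convex functions follows as well, with an exponential constant replaced by a quadratic one.
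\end{abstract}

\section{Introduction}
Many non-smooth objectives in learning and operations research grow linearly away from their minimizers. On such objectives, subgradient algorithms can be much faster than their worst-case guarantee suggests.

The problem studied here is
\begin{equation*}
  \min_{\vw\in\W}F(\vw),
\end{equation*}
where $F$ is convex and is accessed only through bounded, unbiased estimates of its subgradients. An output $\hat{\vw}$ is called an $O(\epsilon)$-approximation when $\E{F(\hat{\vw})}$ exceeds the minimum by $O(\epsilon)$. In general, the stochastic subgradient algorithm with step size $\alpha=\Theta(\epsilon)$ finds one in $O(1/\epsilon^2)$ rounds. An $O(1/T)$ convergence rate means that $O(1/\epsilon)$ rounds suffice.

Supittayapornpong and Neely \cite[Theorem 1]{SN} prove this faster rate for locally polyhedral functions, that is, functions with weak sharp minima \cite{BF}. The difficulty is to show that the mean squared distance to the optimal set is $O(\alpha^2)$ in \emph{every} round after a transient time of $O(1/\alpha)$. Their proof of this fact has four stages. It bounds the increments of the distance in both directions. It establishes a negative drift above a threshold. It imports an exponential moment bound from \cite{Neely}, of a type that goes back to Hajek \cite{Hajek}. Finally, it integrates a Chernoff bound.

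The closest later work is \cite{LWY}, which treats decreasing step sizes and sub-exponential noise. It also passes through a drift condition above a threshold and an increment condition, followed by an extension of Hajek's argument. The works \cite{XLY,DDC} obtain faster rates for different algorithms, whose step sizes decay geometrically. For exact subgradients, the squared distance alone shows that the iterates stay near the optimal set; see \cite{Dwork}. With noise more is needed, since negative drift and a second moment bound on the increments do not bound even the mean of a process uniformly in time \cite{PR}.

This paper replaces the four stages by one computation, Lemma~\ref{lem:conc}. It is still an exponential moment argument, but it uses $\cosh$ in place of $\exp$. The hyperbolic cosine of a distance is a convex function of the \emph{squared} distance, so it can be applied directly to the textbook expansion of a subgradient step.

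The ingredients are classical. Pinelis \cite{Pinelis} uses the hyperbolic cosine of a norm to bound vector-valued martingales. Bounding a convex function of a bounded random variable by its chord is Hoeffding's device \cite{Hoeffding}. The resulting inequality, Lemma~\ref{lem:cos}, is the familiar comparison of the Euclidean and hyperbolic laws of cosines (see \cite{BH}). The algorithm and the reduction in Section~\ref{sec:basic} are those of \cite{SN}. What is new, to our knowledge, is the use of this comparison in place of the drift analysis.

Section~\ref{sec:pre} sets up the model and contains all of the probabilistic work. Section~\ref{sec:poly} deduces the main theorem and compares its constants with those of \cite{SN}. Section~\ref{sec:gen}, which the main theorem does not need, covers general convex functions.

\section{Preliminaries}
\label{sec:pre}
Let $\W\subseteq\mathbb{R}^N$ be closed and convex, and let $F:\W\to\mathbb{R}$ be continuous and convex. Norms are Euclidean, and $\Pi_{\Cs}$ is the projection onto a nonempty closed convex set $\Cs$.

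\begin{assumption}
\label{ass:sol}
Function $F$ attains its minimum $F^\ast$ on $\W$.
\end{assumption}

The set $\W^\ast$ of minimizers is then nonempty, closed, and convex. Write $\vw^\ast=\Pi_{\W^\ast}[\vw]$ for the minimizer nearest to $\vw$. When queried at $\vw$, an oracle returns a random vector $\hat{\vg}(\vw)$ whose conditional mean given $\vw$ is a subgradient $\vg(\vw)$ of $F$. In particular,
\begin{equation}
\label{eq:sub}
  \inner{\vg(\vw)}{\vw-\vw^\ast}\ge F(\vw)-F^\ast .
\end{equation}

\begin{assumption}
\label{ass:G}
Every oracle output satisfies $\norm{\hat{\vg}(\vw)}\le G$, where $0<G<\infty$.
\end{assumption}

Fix a step size $\alpha>0$ and a point $\vw_0\in\W$. The iterates are
\begin{equation*}
  \vw_{t+1}=\Pi_{\W}[\vw_t-\alpha\hat{\vg}(\vw_t)],\qquad t=0,1,2,\dotsc,
\end{equation*}
and $K_t=\norm{\vw_t-\vw_t^\ast}$ is the distance from $\vw_t$ to $\W^\ast$.

\subsection{Staggered Time Averages}
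For integers $t\ge0$ and $T\ge1$, let
\begin{equation*}
  \bar{\vw}_t^T=\frac1T\sum_{s=t}^{t+T-1}\vw_s .
\end{equation*}
The algorithm of \cite{SN} keeps a running average and restarts it in rounds $0,1,3,7,\dotsc$. Its outputs are $\bar{\vw}_{2^k-1}^T$ for $k\ge0$ and $1\le T\le2^k$. The restarts do not affect the iterates.

\subsection{Basic Results}
\label{sec:basic}
Let $\Cs\subseteq\W$ be nonempty, closed, and convex, and put
\begin{equation*}
  \vv_t=\vw_t-\Pi_{\Cs}[\vw_t].
\end{equation*}
The main theorem uses only $\Cs=\W^\ast$, for which $\norm{\vv_t}=K_t$. The map $\Pi_{\W}$ is non-expansive and fixes $\Pi_{\Cs}[\vw_t]$, so
\begin{equation*}
  \norm{\vv_{t+1}}\le\norm{\vw_{t+1}-\Pi_{\Cs}[\vw_t]}
  \le\norm{\vv_t-\alpha\hat{\vg}(\vw_t)} .
\end{equation*}
Each $\vw_t$ lies within distance $t\alpha G$ of $\vw_0$, so all expectations below are finite. Squaring the last display gives
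\begin{equation}
\label{eq:step}
  \norm{\vv_{t+1}}^2\le\norm{\vv_t}^2
  -2\alpha\inner{\hat{\vg}(\vw_t)}{\vv_t}+\alpha^2G^2 .
\end{equation}

\begin{lemma}
\label{lem:avg}
Under Assumptions \ref{ass:sol} and \ref{ass:G}, for all $t\ge0$ and $T\ge1$,
\begin{equation*}
  \E{F(\bar{\vw}_t^T)}-F^\ast\le\frac{\alpha G^2}{2}+\frac{\E{K_t^2}}{2\alpha T}.
\end{equation*}
\end{lemma}
\begin{proof}
With $\Cs=\W^\ast$, take expectations in \eqref{eq:step} and use \eqref{eq:sub}:
\begin{equation*}
  \E{F(\vw_s)}-F^\ast\le\frac{\alpha G^2}{2}
  +\frac{\E{K_s^2}-\E{K_{s+1}^2}}{2\alpha}.
\end{equation*}
Average over $s=t,\dotsc,t+T-1$. The right side telescopes, and Jensen's inequality applies on the left.
\end{proof}

\subsection{Concentration Bound}
It remains to bound $\E{K_t^2}$. The right side of \eqref{eq:step} has the form of the Euclidean law of cosines. The next lemma bounds it by the hyperbolic law.

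\begin{lemma}
\label{lem:cos}
For $x,h\ge0$ and $\xi\in[-1,1]$,
\begin{multline*}
  \cosh\sqrt{x^2-2\xi xh+h^2}\\
  \le\cosh x\cosh h-\xi\sinh x\sinh h .
\end{multline*}
\end{lemma}
\begin{proof}
The function $\cosh\sqrt u=\sum_{n\ge0}u^n/(2n)!$ is convex on $u\ge0$, so the left side is convex in $\xi$. The right side is affine in $\xi$. At $\xi=\pm1$, both sides equal $\cosh(x\mp h)$.
\end{proof}

\begin{lemma}
\label{lem:conc}
Let Assumption \ref{ass:G} hold, and let $L>0$ satisfy
\begin{equation}
\label{eq:inward}
  \inner{\vg(\vw)}{\vw-\Pi_{\Cs}[\vw]}\ge L\norm{\vw-\Pi_{\Cs}[\vw]}
\end{equation}
for all $\vw\in\W$. Then
\begin{equation*}
  \E{\norm{\vv_t}^2}\le\frac{16\alpha^2G^4}{L^2}
  \qquad\text{for all } t\ge\frac{2\norm{\vv_0}}{\alpha L}.
\end{equation*}
\end{lemma}
\begin{proof}
The claim is trivial if $\Cs=\W$. Otherwise \eqref{eq:inward} and $\norm{\vg(\vw)}\le G$ force $L\le G$. Set
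\begin{equation*}
  h=\frac{L}{2G},\qquad
  x_t=\frac{h\norm{\vv_t}}{\alpha G},\qquad
  \xi_t=\frac{\inner{\hat{\vg}(\vw_t)}{\vv_t}}{G\norm{\vv_t}},
\end{equation*}
with $\xi_t=1$ when $\vv_t=0$. Then $|\xi_t|\le1$, and \eqref{eq:step} and \eqref{eq:inward} give
\begin{equation*}
  x_{t+1}^2\le x_t^2-2\xi_tx_th+h^2,\qquad \E{\xi_t\mid\vw_t}\ge2h .
\end{equation*}
Since $0<h\le1/2$, we have $\cosh h\le1+h^2$ and $\sinh h\ge h$. Also $\sinh x_t\ge\cosh x_t-1\ge0$. Hence Lemma~\ref{lem:cos} yields
\begin{align}
  &\E{\cosh x_{t+1}\mid\vw_t}\notag\\
  &\qquad\le\cosh x_t\cosh h-2h\sinh x_t\sinh h\notag\\
  &\qquad\le(1+h^2)\cosh x_t-2h^2(\cosh x_t-1)\notag\\
  &\qquad=(1-h^2)\cosh x_t+2h^2 .\label{eq:rec}
\end{align}
Take expectations and iterate to obtain
\begin{equation*}
  \E{\cosh x_t}\le2+(1-h^2)^t\cosh x_0\le2+e^{x_0-h^2t}.
\end{equation*}
This is at most $3$ once $t\ge x_0/h^2=2\norm{\vv_0}/(\alpha L)$. Then $\E{x_t^2}\le4$, because $\cosh x\ge1+x^2/2$. Substituting $\norm{\vv_t}=2\alpha G^2x_t/L$ completes the proof.
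\end{proof}

The distance itself need not have negative drift near $\Cs$, which is why the earlier proofs introduce a threshold. In \eqref{eq:rec} the inward pull is weighted by $\sinh x_t$. This weight vanishes on $\Cs$, yet it is always within $1$ of $\cosh x_t$. One inequality therefore covers all of $\W$.

\section{Locally Polyhedral Structure}
\label{sec:poly}
The structural hypothesis of \cite{SN} is linear growth away from the optimal set. Neither $\W$ nor $\W^\ast$ has to be bounded.

\begin{assumption}
\label{ass:poly}
For some $L_\poly>0$ and all $\vw\in\W$,
\begin{equation*}
  F(\vw)-F^\ast\ge L_\poly\norm{\vw-\vw^\ast}.
\end{equation*}
\end{assumption}

\subsection{Transient Time and Convergence Rate}
\begin{theorem}
\label{thm:poly}
Under Assumptions \ref{ass:sol}--\ref{ass:poly}, for all integers $t\ge2K_0/(\alpha L_\poly)$ and $T\ge1$,
\begin{equation}
\label{eq:main}
  \E{F(\bar{\vw}_t^T)}-F^\ast\le\frac{\alpha G^2}{2}
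  +\frac{\alpha}{2T}\cdot\frac{16G^4}{L_\poly^2}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:sub} and Assumption~\ref{ass:poly}, condition \eqref{eq:inward} holds with $\Cs=\W^\ast$ and $L=L_\poly$. Lemma~\ref{lem:conc} gives $\E{K_t^2}\le16\alpha^2G^4/L_\poly^2$. Insert this in Lemma~\ref{lem:avg}.
\end{proof}

To read off the rate, choose $\alpha=\epsilon/G^2$. The transient time is then $\tau=2G^2K_0/(\epsilon L_\poly)$, and the first restart at or after $\tau$ occurs by round $2\tau+1$. From that round on, every output of the algorithm has expected error at most
\begin{equation*}
  \epsilon\left(\frac12+\frac{8G^2}{L_\poly^2T}\right),
\end{equation*}
where $T\ge1$ is the length of the current average. Thus $O(1/\epsilon)$ rounds produce an $O(\epsilon)$-approximation.

\subsection{Comparison of Constants}
\label{sec:compare}
Theorem 1 of \cite{SN} asserts the bound $\alpha G^2/2+\alpha U_\poly/(2T)$ for all $t\ge T_\poly$ and $T\ge1$. With $L=L_\poly$ and $B=\max[L/2,G^2/L]$, its constants are
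\begin{gather*}
  r=\frac{3L}{24G^2+2LG},\qquad \rho=1-\frac{rL}{4},\\
  D=\frac{(e^{2Gr}-\rho)e^{rB}}{1-\rho},\\
  U_\poly=\frac{2(D+1)}{r^2},\qquad
  T_\poly=\left\lceil\frac{rK_0}{\alpha\log(1/\rho)}\right\rceil .
\end{gather*}
Theorem~\ref{thm:poly} contains this statement. First,
\begin{equation}
\label{eq:rD}
  r\le\frac{L}{8G^2}\qquad\text{and}\qquad D\ge e^{rB}\ge1 .
\end{equation}
So $U_\poly\ge256G^4/L^2$, which is sixteen times the constant in \eqref{eq:main}. Second, if $K_0=0$ then \eqref{eq:main} holds for every $t$. If $K_0>0$, then $L\le G$ by \eqref{eq:sub}, so $\rho\ge31/32$ and
\begin{equation*}
  \log(1/\rho)\le\frac{1-\rho}{\rho}\le\frac{rL}{2}.
\end{equation*}
Hence $T_\poly\ge2K_0/(\alpha L)$, and \eqref{eq:main} covers every $t\ge T_\poly$.

\section{General Convex Function}
\label{sec:gen}
Now drop Assumption~\ref{ass:poly}. Fix $S>0$ such that some point of $\W$ is at distance $S$ from $\W^\ast$. Following \cite{SN}, let
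\begin{equation*}
  \eta=\inf\left\{\frac{F(\vw)-F^\ast}{S}:
  \vw\in\W,\ \norm{\vw-\vw^\ast}=S\right\}.
\end{equation*}
By \eqref{eq:sub}, $\eta\le G$. We take $\eta>0$, as the constants of \cite{SN} are undefined otherwise. By compactness, this is automatic when $\W^\ast$ is bounded.

\subsection{Transient Time and Convergence Rate}
Lemma~\ref{lem:conc} applies again, with a larger set $\Cs$.

\begin{theorem}
\label{thm:gen}
Under Assumptions \ref{ass:sol} and \ref{ass:G}, if $\eta>0$, then for all integers $t\ge2K_0/(\alpha\eta)$ and $T\ge1$,
\begin{equation*}
  \E{F(\bar{\vw}_t^T)}-F^\ast\le\frac{\alpha G^2}{2}
  +\frac{\alpha}{2T}\left(\frac S\alpha+\frac{4G^2}{\eta}\right)^2 .
\end{equation*}
\end{theorem}
\begin{proof}
The set $\Cs=\{\vw\in\W:\norm{\vw-\vw^\ast}\le S\}$ is closed and convex and contains $\W^\ast$. Given $\vw\in\W\setminus\Cs$, put $K=\norm{\vw-\vw^\ast}$ and
\begin{equation*}
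  \vy=\vw^\ast+(S/K)(\vw-\vw^\ast)\in\W .
\end{equation*}
By the triangle inequality, $\vy$ is at distance exactly $S$ from $\W^\ast$, and no point of $\Cs$ is closer to $\vw$ than $K-S=\norm{\vw-\vy}$. Thus $\vy=\Pi_{\Cs}[\vw]$. Convexity gives
\begin{equation*}
  \eta S\le F(\vy)-F^\ast\le(S/K)\,(F(\vw)-F^\ast),
\end{equation*}
so $F(\vw)-F^\ast\ge\eta K$. By \eqref{eq:sub},
\begin{align*}
  \inner{\vg(\vw)}{\vw-\vy}
  &=(1-S/K)\inner{\vg(\vw)}{\vw-\vw^\ast}\\
  &\ge\eta(K-S).
\end{align*}
This proves \eqref{eq:inward} with $L=\eta$, the case $\vw\in\Cs$ being trivial. Since $\norm{\vv_0}\le K_0$ and $K_t\le S+\norm{\vv_t}$, Lemma~\ref{lem:conc} and Minkowski's inequality give $\E{K_t^2}\le(S+4\alpha G^2/\eta)^2$. Insert this in Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Comparison of Constants}
Theorem 2 of \cite{SN} asserts the bound $\alpha G^2/2+\alpha U_\gen/(2T)$ for $t\ge T_\gen$. Its constants are given by the formulas of Section~\ref{sec:compare} with $L=\eta$ and $B=\max[\eta/2,S/\alpha,G^2/\eta]$. As before, $T_\gen\ge2K_0/(\alpha\eta)$. With $z=rS/\alpha$, the bounds \eqref{eq:rD} give
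\begin{equation*}
  \left(\frac S\alpha+\frac{4G^2}{\eta}\right)^2
  \le\frac{(z+1/2)^2}{r^2}\le\frac{2e^z}{r^2}\le U_\gen .
\end{equation*}
So Theorem~\ref{thm:gen} contains that result, and its constant is quadratic in $S/\alpha$ where $U_\gen$ is exponential.

\section{Conclusion}
The $O(1/T)$ rate of staggered time averages follows from using the one-step inequality \eqref{eq:step} twice. Summed over rounds, it bounds the error of an average by the mean squared distance at the start of the average. Passed through $\cosh\sqrt{\cdot}$, it becomes the recursion \eqref{eq:rec}, which bounds that distance. These two steps recover both stochastic convergence theorems of \cite{SN} with smaller constants.

\end{document}
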